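# Schur-Concavity and the Complexity of Bayes Mixtures for Indirectly Observed Memoryless Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes mixtures are used as universal codes because they combine low regret with easy computation. When the symbols of a memoryless source are observed only indirectly, as in noisy channels, topic models and portfolio selection, the regret bounds remain valid but the closed formulas are lost. Log-concave priors are known to remain tractable. We ask which other priors do.

We first consider symmetric priors on $m$ symbols whose log-density, divided by $m$, is asymptotically a weakly continuous function of the histogram of the parameter vector. For each such prior we define a defect $\Delta$ that measures its failure to be Schur-concave. For every $\varepsilon>0$, the code-length can be estimated within $(\Delta/2+\varepsilon)m$ nats in randomized polynomial time, while estimating it within $(\Delta/2-\varepsilon)m$ is NP-hard, already for sample size $n=O(m)$. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a prior of this class admits arbitrarily small error per alphabet symbol exactly when it is asymptotically Schur-concave.

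We then consider arbitrary priors, with $n/m\to\infty$ and $n$ polynomial in $m$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficiently computable Bayes mixture improves the leading term $m\log(n/m)$ of the regret of Laplace's uniform prior, which is twice the minimax regret. This holds even on sequences that use an arbitrarily small fixed fraction of the alphabet. The complexity assumption is also necessary.

**Keywords:** universal coding, Bayes mixtures, large alphabet, majorization, hardness of approximation

## 1 Introduction

To compress or predict data from an unknown memoryless source, one usually averages over all sources with respect to a prior. The prior has to meet two demands. The resulting mixture should have small regret, and its probabilities should be computable.

For $n$ directly observed symbols from an alphabet of size $m$, every Dirichlet prior meets the second demand, and so research has concentrated on the first. Laplace's rule corresponds to the hyperparameter $\alpha=1$. The choice $\alpha=1/2$ of Krichevsky and Trofimov [13] halves the leading term of its regret. Refinements of this choice [22, 23] approach the minimax regret, which is attained by the normalized maximum likelihood (NML) distribution [18]. For large alphabets, Jääsaari [9, 10] proved that the best hyperparameter is exactly $1/3$, and proposed this mixture as a cheap substitute for NML.

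Often the symbols are not observed directly. They may be censored or passed through a known channel, or they may be the hidden topics of words [3]. The same mathematics describes the wealth of a universal portfolio [6]. All regret bounds carry over to this setting, but the mixture becomes an integral in $m-1$ dimensions. For the Dirichlet prior with $\alpha\ge1$ the integrand is log-concave, and the integral can be approximated in polynomial time [12, 19]. For extremely small $\alpha$, approximate inference is NP-hard [19].

This leaves two questions. Which priors give computable mixtures, and how small can their regret be? Our contributions are the following:

- For every *regular* prior, meaning a symmetric prior that satisfies the continuity condition of Section 3.1, we determine the optimal polynomial-time error in the code-length, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Per alphabet symbol it equals half of the prior's defect from Schur-concavity (Theorem 9).
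- It follows that, within this class, the error can be made an arbitrarily small multiple of $m$ exactly for the asymptotically Schur-concave priors. For regular priors of product form, the condition is log-concavity (Example 3).
- For arbitrary priors, which may be asymmetric, singular and dependent on $n$, we prove that beating Laplace's regret by a constant factor makes the mixture hard to approximate (Theorem 11). Here $n/m$ is large, $n$ is polynomial in $m$, and we assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. This assumption is equivalent to the first-order optimality of the uniform prior among tractable priors (Corollary 12).

Section 2 collects definitions and known tools. Section 3 introduces regular priors and gives the algorithm. Section 4 reviews earlier work and proves the matching lower bound. Section 5 treats the regret of arbitrary priors, and Section 6 discusses the scope of the results.

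## 2 Preliminaries

This section introduces the order that governs our results, the coding problem, and two known results from complexity theory.

### 2.1 Mathematical preliminaries

Logarithms are natural. We write $[m]=\{1,\dots,m\}$, denote the probability simplex on $[m]$ by $\Theta_m$, and put $\theta(A)=\sum_{j\in A}\theta_j$. A vector $\theta$ *majorizes* $\theta'$ if $\theta'$ is a convex combination of permutations of $\theta$. A function $f$ is *Schur-concave* if $f(\theta')\ge f(\theta)$ for all such pairs [16].

Let $\mathcal P$ be the set of distributions on $[0,\infty)$ with mean at most one. It is compact and metrizable in the weak topology. The *histogram* of $\theta\in\Theta_m$ is

$$H_\theta=\frac1m\sum_{j=1}^m\delta_{m\theta_j}\in\mathcal P .$$

The Wasserstein distance $W(P,Q)$ is the minimum of $\mathbb E|X-Y|$ over couplings of $P$ and $Q$. We have $W(H_\theta,H_{\theta'})\le\|\theta-\theta'\|_1$. Every continuous function on $\mathcal P$ is uniformly continuous with respect to $W$.

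For $t>0$, let

$$U_P(t)=\int\min\{\lambda,t\}\,dP(\lambda).$$

This is continuous in $P$. We write $P\sqsubseteq Q$ if $U_P(t)\le U_Q(t)$ for all $t$. If $\theta$ majorizes $\theta'$, then $H_\theta\sqsubseteq H_{\theta'}$. Strassen's theorem [21] states that $P\sqsubseteq Q$ if and only if there are $X\sim P$ and $Y\sim Q$ with $\mathbb E[X\mid Y]\le Y$. We need a finite version with equality.

**Lemma 1.** *Let $P\sqsubseteq Q$. There are pairs $(X,Y)$, with laws arbitrarily close to $P$ and $Q$ in the weak topology, that take finitely many positive rational values with rational probabilities and satisfy $\mathbb E[X\mid Y]=Y$ and $\mathbb EY=1$.*

*Proof.* Let $(X_0,Y_0)$ be Strassen's coupling and let $M\ge5$ be an integer. Round $\min\{X_0,M\}$ down and $\min\{Y_0,M\}$ up to multiples of $1/M$. The results satisfy $\mathbb E[X_1\mid Y_1]\le Y_1$ and $\mathbb EY_1\le1+1/M$. Put

$$X_2=(1-4/M)X_1+1/M,\qquad Y_2=(1-4/M)Y_1+2/M .$$

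These variables are positive, $\mathbb E[X_2\mid Y_2]<Y_2$, and $\mathbb EY_2<1$. The strict inequalities survive a small perturbation that makes the joint probabilities rational.

Let $I,I'$ be indicators of probability $1/M$, independent of each other and of $(X_2,Y_2)$. Set

$$Y=Y_2+MI(1-\mathbb EY_2),\qquad X=X_2+(Y-Y_2)+MI'\big(Y_2-\mathbb E[X_2\mid Y_2]\big).$$

Then $\mathbb EY=1$ and $\mathbb E[X\mid Y_2,I]=Y$. The laws converge to $P$ and $Q$ as $M\to\infty$. □

### 2.2 Universal coding with indirect observations

For $x^n\in[m]^n$, let $p_\theta(x^n)=\prod_t\theta_{x_t}$. The Bayes mixture with prior $\mu$ is $p_\mu=\int p_\theta\,d\mu(\theta)$, and its regret is

$$\operatorname{regret}(p_\mu,x^n)=\max_\theta\log\frac{p_\theta(x^n)}{p_\mu(x^n)} .$$

An indirect observation is described by a nonzero *evidence vector* $w_t\in[0,\infty)^m$. Its entry $w_t(j)$ is the likelihood of the observation when the hidden symbol is $j$. For a sequence of such vectors,

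$$p_\theta(w^n)=\prod_{t=1}^n\langle\theta,w_t\rangle,\qquad p_\mu(w^n)=\int p_\theta(w^n)\,d\mu(\theta)=\sum_{x^n}p_\mu(x^n)\prod_{t=1}^n w_t(x_t). \tag{1}$$

If the $w_t$ are vectors of stock returns, $p_\mu(w^n)$ is the wealth of the $\mu$-weighted portfolio. Appending all-ones vectors leaves (1) unchanged, so a sequence can be padded to any greater length. The following observation is due to Cover and Ordentlich [6].

**Lemma 2.** *If $p_\theta(w^n)>0$, some sequence $x^n$ over the support of $\theta$ satisfies*

$$\operatorname{regret}(p_\mu,x^n)\ge\log\frac{p_\theta(w^n)}{p_\mu(w^n)} .$$

*Proof.* Let $c$ be the minimum of $p_\mu(x^n)/p_\theta(x^n)$ over such sequences. Then (1) gives $p_\mu(w^n)\ge c\,p_\theta(w^n)$. □

Let $p_{B,\alpha}$ be the mixture with the prior $\mathrm{Dir}(\alpha,\dots,\alpha)$. For fixed $\alpha$, $n\ge m$ and a sequence with counts $n_j$, Stirling's formula gives

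$$\operatorname{regret}(p_{B,\alpha},x^n)=\Big(m\alpha-\frac12\Big)\log\frac nm+\Big(\frac12-\alpha\Big)\sum_{j=1}^m\log(n_j+1)+O(m). \tag{2}$$

Hence the worst-case regret is at most $\max\{\alpha,1/2\}\,m\log(n/m)+O(m)$. For $\alpha=1/2$, the regret is the same for all sequences up to $O(m)$. The minimax regret is therefore $\frac{m-1}2\log(n/m)+O(m)$.

### 2.3 Computational preliminaries

Evidence vectors are rational and written in binary. An algorithm *estimates the code-length within $E$* if it returns $-\log p_\mu(w^n)$ with additive error at most $E$, returning $\infty$ when $p_\mu(w^n)=0$. A randomized algorithm must succeed with probability at least $3/4$.

**Fact A** (log-concave integration [1, 14]). *Let $K$ be a convex body in the unit ball of $\mathbb R^m$, given by a membership oracle and a ball of radius $\rho$ inside it. Let $F$ be concave, $L$-Lipschitz on $K$ and efficiently computable. Then $\int_Ke^F$ can be approximated within a factor of two, with failure probability $\eta$, in time polynomial in $m$, $L$, $1/\rho$ and $\log(1/\eta)$.*

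A *label cover instance* consists of a loopless $d$-regular multigraph on $N$ vertices and a map $\pi_{e,v}:[k]\to[k]$ for each edge $e$ and each of its endpoints $v$. A labeling $(a_v)$ satisfies the edge $e=\{v,v'\}$ if $\pi_{e,v}(a_v)=\pi_{e,v'}(a_{v'})$.

**Fact B** (label cover [2, 7, 17]). *For every $\gamma>0$ there are $k$ and $d$ for which it is NP-hard to distinguish yes-instances, where some labeling satisfies every edge, from no-instances, where every labeling satisfies at most a fraction $\gamma$ of the edges.*

This form follows from the usual one, on biregular bipartite graphs of constant degrees, by joining two distinct left vertices once for each common neighbor.

## 3 Mixture codes with regular priors

In this section we define the defect of a prior and give an algorithm whose error is controlled by it.

### 3.1 Regular priors and their defect

We call a sequence of priors $\mu_m$ on $\Theta_m$ *regular with rate $\Phi$* if $\Phi:\mathcal P\to\mathbb R$ is continuous and $\mu_m$ has a density $f_m$, relative to the uniform prior, such that

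$$\log f_m(\theta)=m\,\Phi(H_\theta)+o(m)\quad\text{uniformly in }\theta .$$

In Sections 3 and 4 the priors need not be normalized. The *defect* is

$$\Delta=\max\{\Phi(P)-\Phi(Q):P,Q\in\mathcal P,\ P\sqsubseteq Q\}\ \ge 0 .$$

The defect is zero if and only if $\theta\mapsto\Phi(H_\theta)$ is Schur-concave on $\Theta_m$ for every $m$. One direction is immediate. For the other, realize a pair from Lemma 1 on a uniform probability space $[m]$. The vector $X/m$ then majorizes $Y/m$, and the claim follows from the continuity of $\Phi$.

**Example 3.** *Let $f_m(\theta)=\prod_j\psi(m\theta_j)$, where $\log\psi$ is continuous on $[0,\infty)$ and is $o(\lambda)$ as $\lambda\to\infty$. This prior is regular with rate $\Phi(P)=\int\log\psi\,dP$.*

*If $\log\psi$ is concave, the growth condition makes it nondecreasing, and Jensen's inequality gives $\Delta=0$. Otherwise midpoint concavity fails at some points $a,b$. For small $\eta$, the pair $P=(1-\eta)\delta_0+\frac\eta2(\delta_a+\delta_b)$ and $Q=(1-\eta)\delta_0+\eta\delta_{(a+b)/2}$ then shows that $\Delta>0$.*

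*For the softened Dirichlet prior $\psi(\lambda)=(\lambda+\rho)^{\alpha-1}$ with $\alpha<1$, the extremal pair is $\delta_0\sqsubseteq\delta_1$, and $\Delta=(1-\alpha)\log(1+1/\rho)$.*

Outside the product form, zero defect does not require log-concavity. Any continuous function of $U_P(t_1),\dots,U_P(t_l)$ that is nondecreasing in each argument has zero defect.

### 3.2 Computation of the code-length

The algorithm replaces the prior by a weighted sum of indicators of convex sets. Their number does not depend on $m$.

**Lemma 4.** *For every $\varepsilon>0$ there are numbers $\eta>0$ and $\varphi_1,\dots,\varphi_M$, and for every $m$ convex sets $K_1,\dots,K_M\subseteq\Theta_m$, such that*

$$\Phi(H_\theta)-\varepsilon\le\max\{\varphi_i:\theta\in K_i\}\le\Phi(H_\theta)+\Delta+\varepsilon\qquad\text{for all }\theta\in\Theta_m .$$

*Membership in $K_i$ is decidable in polynomial time, and $K_i$ contains all points of $\Theta_m$ within $\ell_1$-distance $\eta/2$ of the uniform vector.*

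*Proof.* There are $\eta>0$ and a finite set $\mathcal T$ of positive rationals such that

$$U_Q(t)\ge U_P(t)-\eta\ \text{ for all }t\in\mathcal T\quad\Longrightarrow\quad\Phi(P)-\Phi(Q)\le\Delta+\varepsilon. \tag{3}$$

Otherwise, let $\eta\to0$ and let $\mathcal T$ exhaust the positive rationals. A limit point of the counterexamples has $P\sqsubseteq Q$ and $\Phi(P)-\Phi(Q)\ge\Delta+\varepsilon$, which is impossible.

For each $P\in\mathcal P$ and $t\in\mathcal T$, choose a rational $b_P(t)$ between $U_P(t)-\eta$ and $U_P(t)-\eta/2$. The set

$$\{Q:\ U_Q(t)>b_P(t)\text{ for all }t\in\mathcal T,\ \ \Phi(Q)<\Phi(P)+\varepsilon\}$$

is an open neighborhood of $P$. Take a finite subcover, indexed by $P_1,\dots,P_M$, and put

$$\varphi_i=\Phi(P_i),\qquad K_i=\Big\{\theta:\ \frac1m\sum_j\min\{m\theta_j,t\}\ge b_{P_i}(t)\text{ for all }t\in\mathcal T\Big\}.$$

The covering property gives the lower bound, and (3) gives the upper bound. The functions defining $K_i$ are concave and 1-Lipschitz in $\ell_1$. At the uniform vector they equal $\min\{1,t\}\ge U_{P_i}(t)$. This proves the remaining claims. □

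**Lemma 5.** *For a regular prior and $\varepsilon>0$, a randomized polynomial-time algorithm estimates the code-length within $(\Delta/2+2\varepsilon)m$, for all large $m$ and all $n$.*

*Proof.* Let $I_i$ be the integral of $p_\theta(w^n)$ over $K_i$ under the uniform prior. By Lemma 4,

$$-\varepsilon m-o(m)\le\log\sum_{i=1}^M e^{m\varphi_i}I_i-\log p_{\mu_m}(w^n)\le(\Delta+\varepsilon)m+o(m).$$

It suffices to approximate each $I_i$ within a constant factor and to correct the logarithm of the sum by $\Delta m/2$. Rational approximations of the finitely many constants are built into the algorithm.

Shrink $K_i$ towards the uniform vector by the factor $1-1/(n+m)$. The shrunken set lies inside $K_i$. Shrinking multiplies each $\langle\theta,w_t\rangle$ by at least this factor, so the new integral is at least

$$\Big(1-\frac1{n+m}\Big)^{n+m-1}I_i\ge I_i/e .$$

On the shrunken set, every coordinate is at least $1/(m(n+m))$. The concave function $\log p_\theta(w^n)$ therefore has a polynomial Lipschitz constant there, and Fact A applies in the affine hull of $\Theta_m$. □

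## 4 Hardness for large alphabets

After reviewing earlier work, we show that the error in Lemma 5 cannot be improved for any regular prior.

### 4.1 Related work

Kalai and Vempala [12] used log-concave sampling to implement the uniform mixture with indirect observations in polynomial time. Its regret is about $m\log(n/m)$. Faster portfolio algorithms, such as that of Jézéquel, Ostrovskii and Gaillard [11], guarantee regret $O(m\log(n+m))$ with a larger constant.

The closest hardness results are those of Sontag and Roy [19] for topic models. They showed that approximate inference under a Dirichlet prior is tractable for $\alpha\ge1$ and NP-hard when $\alpha$ is extremely small in relation to the instance. Maennel [15] showed that exact inference is #P-hard. These results concern the Dirichlet family and do not identify an optimal error.

Two ideas in our proofs come from approximation algorithms. Reducing a symmetric objective to a few majorization constraints, as in Lemma 4, is familiar from the optimization of symmetric norms [5]. Encoding a label by a linear combination of independent variables, and enforcing label cover by linear constraints, is the method of Guruswami, Raghavendra, Saket and Wu [8]; see also [4]. We apply this method to the martingale coupling of Lemma 1, and realize the constraints as likelihoods.

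### 4.2 Linear constraints as evidence

Let $A\subseteq[m]$, and let $\ell(\theta)=\langle c,\theta\rangle$, where $c$ is supported on $A$ and $|c_j|\le1$. The *test of $\ell$ on $A$ with strength $T$* consists of $T$ copies of each of the evidence vectors $\mathbf 1_A+c$ and $\mathbf 1_A-c$. Its likelihood is

$$\theta(A)^{2T}\big(1-\tilde\ell(\theta)^2\big)^T,\qquad\tilde\ell(\theta)=\ell(\theta)/\theta(A), \tag{4}$$

where $\tilde\ell=0$ if $\theta(A)=0$.

Given a label cover instance, we assign disjoint *blocks* of symbols to the vertices. Each block contains $k$ *label symbols* $(v,a)$, $a\in[k]$, among others. For a parameter $\theta$, let $s_v$ be the mass of block $v$ and $h_v$ the mass of its label symbols. Define $q_v\in\Theta_k$ by $q_v(a)=\theta_{v,a}/h_v$, choosing it arbitrarily if $h_v=0$.

For each edge $e=\{v,v'\}$ and each $b\in[k]$, the *edge test* is the test of

$$\ell_{e,b}(\theta)=\sum_{a:\,\pi_{e,v}(a)=b}\theta_{v,a}-\sum_{a:\,\pi_{e,v'}(a)=b}\theta_{v',a}$$

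on the union of the two blocks. Put $\mathcal E(\theta)=\sum_{e,b}\tilde\ell_{e,b}(\theta)^2$. Given $\kappa\in(0,1]$, we call block $v$ *active* if $s_v>0$ and $h_v\ge\kappa s_v/2$.

**Lemma 6.** *Suppose that the instance is a no-instance and at least $(1-\gamma)N$ blocks are active. Then*

$$\mathcal E(\theta)\ge\frac{\gamma^2\kappa^2}{32k}N\qquad\text{or}\qquad\frac1N\sum_v\|q_v\|_2^2\le4\gamma .$$

*Proof.* For an edge $e=\{v,v'\}$, let $\bar q$ and $\bar q'$ be the images of $q_v$ and $q_{v'}$ under its two maps. Let $D_e$ be their total variation distance. Draw the labels independently from the $q_v$. The edge is satisfied with probability

$$\langle\bar q,\bar q'\rangle=\tfrac12\big(\|\bar q\|_2^2+\|\bar q'\|_2^2-\|\bar q-\bar q'\|_2^2\big)\ge\tfrac12\big(\|q_v\|_2^2+\|q_{v'}\|_2^2\big)-D_e .$$

Since the graph is regular, the average of $\|q_v\|_2^2$ is at most $\gamma$ plus the average of $D_e$.

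At most a fraction $2\gamma$ of the edges meet an inactive block. For every other edge,

$$\sum_b|\ell_{e,b}(\theta)|=\|h_v\bar q-h_{v'}\bar q'\|_1\ge\max\{h_v,h_{v'}\}D_e\ge\frac\kappa4(s_v+s_{v'})D_e .$$

There are at least $N/2$ edges. By the Cauchy–Schwarz inequality, the average of $D_e$ is at most

$$2\gamma+\frac4\kappa\sqrt{\frac{2k\,\mathcal E(\theta)}N}.$$

If the first alternative fails, this is at most $3\gamma$. □

### 4.3 The optimal error

We first describe one block. Let $X_1,\dots,X_k$ be positive rational functions on $[R]$, each with average one. The block has $k$ label symbols and $R$ *main symbols*. Put $r=R+k$ and $\kappa=k/r$. Define a linear map $F:\Theta_k\to\Theta_r$ by

$$F(q)_a=\kappa\,q(a),\qquad F(q)_i=\frac1r\sum_aq(a)X_a(i),$$

where $a$ denotes a label symbol and $i$ a main symbol. For $\zeta\in\Theta_r$, define the residuals

$$u_i(\zeta)=\zeta_i-\frac1k\sum_aX_a(i)\zeta_a,\qquad i\in[R].$$

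Fix a rational $b_0\ge1$ such that the coefficients of every $u_i/b_0$ lie in $[-1,1]$.

**Lemma 7.** *Let $\zeta$ have density proportional to $\prod_i(1-u_i^2/b_0^2)^T$ on $\Theta_r$, and let $q$ be its normalized label part.*

1. *The label mass is $\kappa(1-\sum_iu_i)$, and $\|\zeta-F(q)\|_1\le2\|u\|_1$.*
2. *There is $\rho_0>0$, independent of $T$, such that $q$ is uniform on $\Theta_k$ conditionally on any $u$ with $\|u\|_1\le\rho_0$.*
3. *As $T\to\infty$, $u\to0$ in probability.*

*Proof.* Summing the residuals gives $\sum_iu_i=1-\kappa^{-1}\sum_a\zeta_a$. Consequently

$$\zeta=\Big(1-\sum_iu_i\Big)F(q)+u,$$

with $u$ placed on the main symbols. This proves the first claim.

The density depends only on $u$, so given $u$ the point $\zeta$ is uniform on a slice of the simplex. The main coordinates of $F(q)$ are bounded away from zero. For small $u$, the displayed formula is therefore an affine bijection from all of $\Theta_k$ onto the slice. This proves the second claim.

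The slices have bounded volume, and their volume is bounded away from zero near $u=0$. The function $\prod_i(1-u_i^2/b_0^2)$ has its only maximum at $u=0$. The third claim follows. □

In the reduction, a block that commits to one label has a histogram close to the law of $X$. A block that spreads its mass over many labels averages conditionally independent copies of $X$, and so has a histogram close to the law of $Y$.

**Lemma 8.** *Fix a regular prior and $\varepsilon>0$. There are $\gamma>0$, $P,Q\in\mathcal P$ with $\Phi(P)-\Phi(Q)\ge\Delta-\varepsilon$, and a polynomial-time map from the instances of Fact B to a number $\Lambda>0$ and evidence $w^n$. The alphabet size $m$ is proportional to $N$, and $n=O(m)$. For large $N$,*

$$\frac1m\log\frac{p_{\mu_m}(w^n)}\Lambda\ \begin{cases}\ \ge\Phi(P)-3\varepsilon&\text{for yes-instances},\\ \ \le\Phi(Q)+2\varepsilon&\text{for no-instances}.\end{cases}$$

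*Proof.* **Constants.** By Lemma 1 and continuity, there is a pair $(X,Y)$ as in that lemma whose laws $P,Q$ satisfy $\Phi(P)-\Phi(Q)\ge\Delta-\varepsilon$. Let $\nu^2=\mathbb E(X-Y)^2$ and $B=1+\max\Phi-\min\Phi$. Choose $\tau>0$ so that $\Phi$ changes by at most $\varepsilon$ over Wasserstein distance $\tau$. Choose $\gamma$ with $\gamma+2\nu\sqrt\gamma\le\tau/2$, and take $k,d$ from Fact B.

Let $X_1,\dots,X_k$ be conditionally independent given $Y$, with each $(X_a,Y)$ distributed as $(X,Y)$. Their probabilities are rational, so they can be realized on a uniform space $[R]$ for arbitrarily large $R$. With $r$ and $\kappa$ as above, put

$$T'=\Big\lceil\frac{32kBr}{\gamma^2\kappa^2}\Big\rceil,\qquad\rho=\frac1{40kdT'} .$$

As $R$ grows, $1/\rho$ is of order $r^3$. We can therefore fix $R$ so large that

$$2\kappa+4\rho\le\tau/2,\qquad\log4+k\log(1/\rho)\le\varepsilon r. \tag{5}$$

The last constant, $T$, is chosen sufficiently large in terms of all the preceding ones.

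**The evidence.** Let $m=rN$, with one block for each vertex. On each block, test all the forms $u_i/b_0$ with strength $T$. Add all the edge tests with strength $T'$.

Write the restriction of $\theta$ to block $v$ as $s_v\zeta_v$. Under the uniform prior, $s$ has the law $\mathrm{Dir}(r,\dots,r)$, each $\zeta_v$ is uniform, and all of these are independent.

Let $\mathbb P$ be the posterior of the uniform prior given the block tests alone. By (4), the independence persists under $\mathbb P$, and each $\zeta_v$ has the law in Lemma 7. Moreover, we can write $s_v=G_v/\sum_{v'}G_{v'}$, where the $G_v$ are independent gamma variables with mean one and shape $r+2RT$. Thus

$$p_{\mu_m}(w^n)=\Lambda\,\mathbb E[f_m(\theta)L(\theta)], \tag{6}$$

where

$$L(\theta)=\prod_{e=\{v,v'\}}\bigg[\Big(\frac{N(s_v+s_{v'})}2\Big)^{2kT'}\prod_b\big(1-\tilde\ell_{e,b}(\theta)^2\big)^{T'}\bigg].$$

Here $\Lambda$ is the product of a Dirichlet moment, the $N$th power of a fixed rational number, and $(2/N)^{kdT'N}$. It is computable in polynomial time.

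The average of $N(s_v+s_{v'})/2$ over the edges is one. The inequality of arithmetic and geometric means therefore gives

$$L(\theta)\le e^{-T'\mathcal E(\theta)}\le1 .$$

Define the independent, identically distributed variables $\xi_v=|G_v-1|+\|u(\zeta_v)\|_1$. Let $\bar\theta$ be the vector whose blocks are $F(q_v)/N$. Since $\sum_v|s_v-1/N|\le\frac2N\sum_v|G_v-1|$, Lemma 7 gives

$$\|\theta-\bar\theta\|_1\le\frac2N\sum_v\xi_v. \tag{7}$$

**No-instances.** For each fixed $\lambda$, we have $\mathbb Ee^{\lambda\xi_v}\to1$ as $T\to\infty$. Indeed, $\xi_v\to0$ in probability, $u$ is bounded, and $\mathbb Ee^{2\lambda G_v}$ stays bounded. Chernoff's bound with $\lambda=2(Br+1)/\gamma$ shows that, for large $T$,

$$\mathbb P\Big(\frac1N\sum_v\xi_v>\frac\gamma2\Big)\le e^{-Bm}.$$

Outside this event, at most $\gamma N$ blocks have $\xi_v>1/2$. All other blocks are active by Lemma 7, so Lemma 6 applies. Its first alternative gives $L(\theta)\le e^{-Bm}$.

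Suppose that its second alternative holds. By conditional independence,

$$\frac1R\sum_{i=1}^R\Big(\sum_aq_v(a)X_a(i)-Y(i)\Big)^2=\nu^2\|q_v\|_2^2 .$$

Couple each main coordinate $(v,i)$ of $m\bar\theta$ with $Y(i)$. The label coordinates form a fraction $\kappa$ of all coordinates and have mean one; couple them with an independent copy of $Y$. This gives $W(H_{\bar\theta},Q)\le2\nu\sqrt\gamma+2\kappa$. By (7) and (5), $W(H_\theta,Q)\le\tau$.

Adding the contributions of the three cases,

$$\mathbb E[f_mL]\le e^{o(m)}\big(2e^{m(\max\Phi-B)}+e^{m(\Phi(Q)+\varepsilon)}\big)\le e^{m(\Phi(Q)+2\varepsilon)}$$

for large $N$.

**Yes-instances.** Let $(a_v)$ satisfy all edges, and let $\theta^*$ have blocks $F(\delta_{a_v})/N$. All edge forms vanish at $\theta^*$, and $W(H_{\theta^*},P)\le2\kappa$.

Consider the event that $\xi_v\le\rho$ and $q_v(a_v)\ge1-\rho$ for every $v$. By Lemma 7, its probability is at least $(\rho^{k-1}/2)^N$ when $T$ is large. On this event, (7) gives $\|\theta-\theta^*\|_1\le4\rho$. Hence $\Phi(H_\theta)\ge\Phi(P)-\varepsilon$.

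On the same event, $|Ns_v-1|\le3\rho$. Each block of $\theta$ is then within $\ell_1$-distance $7\rho/N$ of the corresponding block of $\theta^*$. It follows that $\sum_b|\tilde\ell_{e,b}(\theta)|\le14\rho$ for every edge. Each edge contributes to $L$ a factor of at least

$$(1-3\rho)^{2kT'}(1-14\rho)^{T'}\ge1-20kT'\rho=1-\frac1{2d}.$$

There are $dN/2$ edges, so $L\ge2^{-N}$. By (5),

$$\mathbb E[f_mL]\ge e^{m(\Phi(P)-\varepsilon)-o(m)}\big(\rho^{k-1}/4\big)^N\ge e^{m(\Phi(P)-3\varepsilon)}$$

for large $N$. Together with (6), this proves the lemma. □

The two bounds now combine to give our main result.

**Theorem 9.** *Let $(\mu_m)$ be a regular prior with defect $\Delta$, and let $\varepsilon>0$.*

1. *A randomized polynomial-time algorithm estimates the code-length within $(\Delta/2+\varepsilon)m$, for all large $m$ and all $n$.*
2. *If $\varepsilon<\Delta/2$, there is a constant $C$ such that estimating the code-length within $(\Delta/2-\varepsilon)m$ is NP-hard for $n\le Cm$.*

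*In particular, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then error $\varepsilon m$ is achievable in randomized polynomial time for every $\varepsilon>0$ if and only if $\theta\mapsto\Phi(H_\theta)$ is Schur-concave for every $m$.*

*Proof.* The first claim is Lemma 5 with $\varepsilon/2$ in place of $\varepsilon$. For the second, apply Lemma 8 with $\varepsilon/6$. The two cases are then separated by at least $(\Delta-\varepsilon)m$, which is more than twice the permitted error. □

## 5 Minimax optimal tractable mixtures

Regularity excludes priors that are singular near the boundary of the simplex, and (2) shows that such priors are the ones with low regret. We now remove every assumption on the prior.

Two changes to the reduction are needed. Since we have no density bound, we randomize the constraints so that each fixed $\theta$ is unlikely to satisfy them. Since one round of tests explores only one scale, we repeat the construction closer and closer to the boundary. The next lemma describes one round.

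**Lemma 10.** *Let $\beta=1/g$ for an integer $g\ge5$, and consider the instances of Fact B with $\gamma=\beta^2/16$. There are constants $R,r,C,Z_0$, with $R\le r\le(1+\beta)R$, for which the following holds.*

*Take an instance on $N$ vertices, a proper subset $A\subset[m]$ of size $rN$, a power of two $Z\ge Z_0$, and $\sigma\in\{Z^{-1},Z^{-2},\dots\}$. In time polynomial in $m$ and $Z/\sigma$, one can sample an evidence sequence $w$ of length at most $CNZ^2/\sigma$ with the following properties. The number $\Lambda>0$ depends only on $\beta,N,Z,\sigma$.*

1. *For a no-instance, $\mathbb E\,p_\theta(w)\le\Lambda Z^{-(1-3\beta)RN}$ for every $\theta\in\Theta_m$.*
2. *For a yes-instance and every outcome $w$, there is a vector $y\ge0$ of total mass $\sigma$, with entries at most $\sigma/N$, supported on at most $2\beta RN$ symbols of $A$. It satisfies $p_\theta(w)\ge\Lambda e^{-CN}$ for every $\theta\in\Theta_m$ such that*
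$$0\le\theta_j-y_j\le\frac\sigma{NZ}\quad\text{for all }j\in A .$$

*Proof.* **The evidence.** Let $R$ be a multiple of $g^k$ with $\beta R\ge k+1$. On the uniform space $[R]$, choose independent indicators $\omega_1,\dots,\omega_k$ of mean $\beta$. Put $r=R+k+1$ and $\kappa=1/(R+1)$. Divide $A$ into $N$ blocks, each with $k$ label symbols, $R$ main symbols and one spare symbol.

Draw independent coefficients $c_{v,i}$ uniformly from $\{1/Z,2/Z,\dots,1\}$. On block $v$, test the forms

$$\ell_{v,0}=h_v-\kappa s_v,\qquad\ell_{v,i}=\theta_{v,i}-c_{v,i}\sum_a\omega_a(i)\theta_{v,a}\quad(i\in[R]).$$

Add all the edge tests. This gives $S=(R+1+kd/2)N$ tests. Each has strength $Z^2$, so together they contain $n'=2SZ^2$ vectors. Finally, append $n'(1/\sigma-1)$ copies of the indicator of $[m]\setminus A$. The total length is $n'/\sigma$.

The $t$th vector is attached to a set $A_t$, which is one block, two blocks or $[m]\setminus A$. Let $m_t$ be $\sigma/N$, $2\sigma/N$ or $1-\sigma$, respectively. Put $\Lambda=\prod_tm_t$ and $z_t=\theta(A_t)/m_t-1$. By (4),

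$$p_\theta(w)=\Lambda\prod_t(1+z_t)\prod_\ell\big(1-\tilde\ell(\theta)^2\big)^{Z^2}. \tag{8}$$

Since the graph is regular,

$$\sum_t(1+z_t)=\frac{n'\theta(A)}\sigma+\frac{n'(1-\theta(A))}\sigma=\frac{n'}\sigma .$$

Thus $\sum_tz_t=0$, and the first product in (8) is at most one.

**No-instances.** Fix $\theta$. If some block has mass zero, then $p_\theta(w)=0$, so assume that none does. Every inactive block has $|\tilde\ell_{v,0}|\ge\kappa/2$.

Suppose that more than $\gamma N$ blocks are inactive, or that the first alternative of Lemma 6 holds. Then (8) is at most $\Lambda e^{-c'Z^2N}$ for a constant $c'>0$. This suffices when $Z_0$ is large.

Otherwise, the average of $\|q_v\|_2^2$ is at most $4\gamma$. As a function of $i$, the quantity $\sum_aq_v(a)\omega_a(i)$ has mean $\beta$ and variance at most $\beta\|q_v\|_2^2$. By Chebyshev's inequality, it is below $\beta/2$ for at most a fraction $16\gamma/\beta=\beta$ of the pairs $(v,i)$.

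Discard these pairs and those in inactive blocks. At least $(1-2\beta)RN$ pairs remain, and for each of them

$$\tilde\ell_{v,i}=\frac{\theta_{v,i}}{s_v}-c_{v,i}\lambda_{v,i},\qquad\lambda_{v,i}=\frac{h_v}{s_v}\sum_aq_v(a)\omega_a(i)\ge\frac{\kappa\beta}4 .$$

The sum of $e^{-x^2}$ over an arithmetic progression with step $\lambda$ is at most $1+\sqrt\pi/\lambda$. Hence

$$\mathbb E\exp\big(-Z^2\tilde\ell_{v,i}^2\big)\le\frac{C'}Z,\qquad C'=1+\frac{4\sqrt\pi}{\kappa\beta}.$$

The coefficients are independent, so $\mathbb E\,p_\theta(w)\le\Lambda(C'/Z)^{(1-2\beta)RN}$ for $Z\ge C'$. For large $Z_0$, this proves the first claim.

**Yes-instances.** Let $(a_v)$ satisfy all edges. Give each block mass $\sigma/N$. Within block $v$, put the fraction $\kappa$ on the label $a_v$, the fraction $\kappa c_{v,i}\omega_{a_v}(i)$ on the main symbol $i$, and the remainder on the spare symbol. The remainder is nonnegative because $\kappa(R+1)=1$.

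All tested forms vanish at the resulting vector $y$. Its support has at most $(\beta R+2)N\le2\beta RN$ elements.

For $\theta$ as in the statement, every test has $|\tilde\ell|\le r/Z$, and its vectors have $0\le z_t\le r/Z$. The appended vectors have $|z_t|\le\sigma r/((1-\sigma)Z)$. Consequently

$$\sum_tz_t^2\le\frac{2n'r^2}{Z^2}=4Sr^2 .$$

Take $Z_0\ge2r$, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. As $\sum_tz_t=0$, the first product in (8) is at least $e^{-4Sr^2}$. The second is at least $e^{-2Sr^2}$. This proves the second claim. □

**Theorem 11.** *For every $\delta\in(0,1)$ there are $c>0$ and $C_0$ with the following property. Let $n=n(m)\ge C_0m$ be bounded by a polynomial in $m$, and let $\mu_m$ be arbitrary priors on $\Theta_m$. Suppose that, for all large $m$,*

$$\operatorname{regret}(p_{\mu_m},x^n)\le(1-\delta)\,m\log\frac nm$$

*for every $x^n$ with at most $\delta m$ distinct symbols. If polynomial-size circuits estimate the code-length of evidence sequences of length $n$ within $c\,m\log(n/m)$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

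*Proof.* Put

$$J=\lceil8/\delta\rceil,\qquad\beta=\frac1{\lceil40J/\delta\rceil},\qquad c=\frac\beta{20(J+2)},$$

and take the constants of Lemma 10. We construct a polynomial-size circuit for the label cover instances on $N$ vertices, for each large $N$. We may assume that yes-instances of this size exist.

Let $m=rN+\lceil2\beta JRN\rceil+1$, $n=n(m)$ and $\mu=\mu_m$. Let $Z$ be the largest power of two with $2CNZ^{J+2}\le n$. Then

$$\log Z\ge\frac{\log(n/m)}{J+2}-O(1), \tag{9}$$

where implied constants depend only on $\delta$. In particular, $Z\ge Z_0$ if $C_0$ is large.

**An iterative construction.** We try to choose evidence sequences $w^{(1)},\dots,w^{(J)}$ and vectors $y^{(1)},\dots,y^{(J)}$. At stage $j$, choose a set $A_j$ of $rN$ symbols that avoids the symbol $m$ and the supports of the earlier vectors. The value of $m$ leaves room for this.

Apply Lemma 10 with $A=A_j$ and $\sigma=Z^{-j}$, and denote its normalizer by $\Lambda_j$. Write $w^{(<j)}$ for the concatenation of the earlier sequences. The stage *succeeds* if some yes-instance has an outcome $w$ with

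$$p_\mu(w^{(<j)}w)\le\Lambda_j\,Z^{-(1-4\beta)RN}\,p_\mu(w^{(<j)}). \tag{10}$$

In that case, set $w^{(j)}=w$ and let $y^{(j)}$ be the vector given by the lemma.

**Some stage must fail.** Suppose that all stages succeed. The concatenated evidence has length at most $2CNZ^{J+2}$, so we can pad it to a sequence $w^n$. Let $\theta$ be $\sum_jy^{(j)}$, with the remaining mass placed on the symbol $m$. Its support has at most $2\beta JRN+1\le\delta m$ elements.

On $A_j$, the vectors from earlier stages vanish. Those from later stages have disjoint supports and entries at most $Z^{-j-1}/N$. The second claim of Lemma 10 therefore applies to $\theta$ at every stage. Together with (10), it gives

$$\log\frac{p_\theta(w^n)}{p_\mu(w^n)}\ge(1-4\beta)JRN\log Z-CJN .$$

For large $N$,

$$(1-4\beta)\,\frac J{J+2}\,\frac{RN}m\ge1-\frac2J-7\beta J-o(1)\ge1-\frac\delta2 .$$

By (9), the log-ratio is at least $(1-\delta/2)m\log(n/m)-O(m)$. For large $C_0$, this exceeds $(1-\delta)m\log(n/m)$. Lemma 2 now contradicts the regret hypothesis.

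**A failed stage decides label cover.** Let $j$ be the first stage that fails. Then $p_\mu(w^{(<j)})>0$. Put

$$b=\log\big(\Lambda_j\,p_\mu(w^{(<j)})\big)-(1-3\beta)RN\log Z .$$

Given an instance, sample the evidence $w$ of stage $j$. For a yes-instance, the failure of (10) means that always

$$\log p_\mu(w^{(<j)}w)>b+\beta RN\log Z .$$

For a no-instance, integrate the first claim of Lemma 10 against $p_\theta(w^{(<j)})\,d\mu(\theta)$. Markov's inequality gives

$$\log p_\mu(w^{(<j)}w)\le b+\log4$$

with probability at least $3/4$.

For large $C_0$ and $N$, (9) gives $\beta RN\log Z\ge5c\,m\log(n/m)$. The assumed estimate, applied to the padded sequence, therefore separates the two cases. Build $w^{(<j)}$, $A_j$ and an integer threshold into the circuit. Repeating the experiment and fixing the random bits gives a deterministic circuit of polynomial size. Fact B completes the proof. □

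By (2), the regret hypothesis holds with some $\delta>0$ for every fixed $\alpha<1$, once $n/m$ is large. This includes the $1/3$-mixture of [9] and the $1/2$-mixture. Equation (2) also shows that NML and $p_{B,1/2}$ agree within a factor $e^{O(m)}$ on every sequence. The hardness therefore extends to NML, with its probability for indirect observations defined by the sum in (1).

On sparse sequences, the loss from tractability is larger than a factor of two. Averaging $1/2$-mixtures over all subalphabets of size $\lfloor\delta m\rfloor$ gives regret at most $(\delta/2)m\log(n/m)+O(m)$ on the sequences in Theorem 11. Its ratio to $(1-\delta)m\log(n/m)$ can be made arbitrarily small.

We call a sequence of priors *tractable* if polynomial-size circuits estimate its code-length within $o(m\log(n/m))$.

**Corollary 12.** *Let $n=n(m)$ be polynomially bounded with $n/m\to\infty$. Then*

$$\min_{(\mu_m)\ \mathrm{tractable}}\ \limsup_{m\to\infty}\ \frac{\max_{x^n}\operatorname{regret}(p_{\mu_m},x^n)}{m\log(n/m)}=\begin{cases}1&\text{if }\mathrm{NP}\not\subseteq\mathrm{P/poly},\\ 1/2&\text{if }\mathrm{NP}\subseteq\mathrm{P/poly}.\end{cases}$$

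*The minimum is attained by $\mathrm{Dir}(1,\dots,1)$ in the first case and by $\mathrm{Dir}(1/2,\dots,1/2)$ in the second.*

*Proof.* The proof of Lemma 5, with the single set $K=\Theta_m$, estimates the code-length of the uniform mixture within a constant. Amplifying and fixing the random bits gives circuits. The first case now follows from (2) and Theorem 11.

For the second case, write

$$p_{B,1/2}(x^n)=\frac{\prod_j(2n_j-1)!!}{\prod_{t=0}^{n-1}(m+2t)} .$$

By (1), $p_{B,1/2}(w^n)$ is a #P function divided by an efficiently computable integer. Every #P function can be approximated within a factor of two in randomized polynomial time with an NP oracle [20]. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, polynomial-size circuits can do the same. By (2), this mixture attains the value $1/2$, and no code does better. □

## 6 Discussion

For directly observed symbols, the best Dirichlet hyperparameters lie below one, and using them costs nothing computationally. They gain by favoring uneven parameter vectors over even ones. With indirect observations, this same preference causes computational hardness. For a regular prior, its size is measured by the defect, and half of the defect is the optimal error in the code-length per alphabet symbol, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For arbitrary priors, Corollary 12 leads back to Laplace's choice.

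The results have three limits. Theorem 9 needs regularity, so it does not give the exact error for densities that vanish or diverge at the boundary, and it resolves the error only up to $o(m)$. Theorem 11 needs $n/m$ to exceed a constant, so it does not cover the range $m>5n/2$ in which the $1/3$-mixture is optimal. Finally, both theorems concern the evaluation of Bayes mixtures on worst-case evidence. They do not restrict other kinds of prediction strategies, or inference on data drawn from the prior.

Several questions follow. It would be useful to find the right notion of defect for singular priors, where the answer should depend on the ratio $n/m$. Another question is whether the uniform prior is optimal among efficiently computable priors up to an additive $O(m)$. Finally, Lemma 4 and Theorem 9 show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a regular prior admitting arbitrarily small error is within a factor $e^{\varepsilon m}$ of a finite mixture of log-concave priors. We do not know whether a similar converse to log-concave integration holds without symmetry.
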